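# Sparsest Representations of Directed Graphical Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the graph with the fewest edges is a standard way to learn a directed acyclic graphical (DAG) model. It is justified by the fact that, under faithfulness, every sparsest Markov graph is equivalent to the true one. Park and Raskutti showed that this is false for directed cyclic graphical (DCG) models. In this paper we determine what sparsity identifies in linear Gaussian models on arbitrary directed graphs. We show that: (1) among the graphs whose polynomial constraints hold in the distribution, every sparsest graph is equivalent to the true graph, for almost all parameter values; (2) among the graphs that can generate the distribution, this is false. On an open set of faithful 8-node models with arbitrarily small edge weights, BIC selects the wrong Markov equivalence class with probability tending to one. So does every penalized likelihood whose penalty vanishes asymptotically and depends only on the in-degrees. The first result rests on an edge removal theorem: every directed graph has a subgraph with the same constraints, the same real adjacencies and locally identifiable parameters. The existence of an equivalent, locally identifiable subgraph has been asserted before, by an argument that we show has a gap. We use our results to give an exhaustive search that is generically consistent for every directed graph.

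## 1 Introduction

Many systems studied in economics and biology regulate themselves, so a graph describing their causal structure must be allowed to contain directed cycles. Many graphs can account for a given distribution, and learning the structure requires a principle for choosing among them. The most widely used principle is to prefer fewer edges.

For DAG models this principle is well understood. Raskutti and Uhler [9] showed that the sparsest Markov representation (SMR) assumption identifies the Markov equivalence class (MEC) and is strictly weaker than the causal faithfulness condition (CFC). In the Gaussian case, the sparsest DAG whose constraints hold is also the sparsest DAG that can generate the distribution. Hence the principle can be implemented by $\ell_0$-penalized likelihood [12].

For DCG models much less is known. Park and Raskutti [8] counted real and virtual edges, and showed that the CFC no longer implies the identifiable SMR assumption. This led them to count d-separation rules instead. Later work on linear Gaussian DCG models returned to counting edges, by means of penalized likelihood. Améndola et al. [1] exclude 2-cycles. Ghassami et al. [5] and Khorasani et al. [7] allow them, but their consistency theorems assume that edge counts order the models correctly. This leaves open whether sparsity is a valid principle for general models with feedback.

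In this paper we answer this question for linear Gaussian models. Firstly, we prove that whenever a DCG model has more parameters than dimensions, an edge of some 2-cycle can be deleted without changing any polynomial constraint (Theorem 3.5). Next we deduce that the sparsest graphs whose constraints hold are generically equivalent to the true graph, and that this assumption lies between faithfulness and minimality, as it does for DAGs (Theorem 4.3). Finally we show that the likelihood version of the principle is false, and that no penalty based on in-degrees repairs it (Theorem 4.5). The two versions differ because deleting an edge may preserve all equations of a model while adding inequalities. Our results concern a fixed number of variables, and our algorithm is an exhaustive search.

The rest of the paper proceeds as follows. Section 2 gives background and discusses the closest earlier work, in particular that of van Ommen and Mooij [13]. Section 3 proves the edge removal theorem. Section 4 introduces our sparsity assumption and compares it with faithfulness, minimality and penalized likelihood. Section 5 gives the algorithm. The examples are verified in the appendix.

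## 2 Prior work on directed graphical models with feedback

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,p\}$ without self-loops. A *2-cycle* is a pair of edges $i\to j$ and $j\to i$, and it counts as two edges. Two nodes are *really adjacent* if an edge joins them. The *family* of $j$ is $F_j=\{j\}\cup \mathrm{pa}(j)$. We write $G-x$ for $G$ with the edge $x$ deleted. Two graphs are *Markov equivalent* if they entail the same d-separation rules. The CFC states that every conditional independence in the distribution is a d-separation rule of the true graph.

### 2.1 Linear Gaussian DCG models and their constraints

The linear Gaussian model on $G$ is
$$X=B^TX+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega),$$
where $\Omega$ is positive diagonal, $I-B$ is invertible, and $B_{ij}=0$ unless $i\to j$. Its precision matrix is
$$K=QQ^T,\qquad Q=(I-B)\Omega^{-1/2}.$$

Let $L_G$ be the space of complex $p\times p$ matrices whose $j$th column $q_j$ is supported on $F_j$, and let $\phi(Q)=QQ^T$. The pairs $(B,\Omega)$ correspond bijectively to the real invertible $Q\in L_G$ with positive diagonal. We call these matrices the *parameters* of $G$, and write $\mathcal P(G)$ for their image under $\phi$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in $Q$.

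**Definition 2.1 (Algebraic equivalence [13]).** Let $\mathcal V(G)$ be the set of complex symmetric matrices satisfying every polynomial equation that holds on $\mathcal P(G)$. Graphs $G$ and $H$ are *algebraically equivalent* if $\mathcal V(G)=\mathcal V(H)$. A graph $H$ is *compatible* with a precision matrix $K$ if $K\in\mathcal V(H)$.

We use the following standard facts about polynomial maps (see [4] for their use in this setting). The set $\mathcal V(G)$ is the closure of $\phi(L_G)$ in both the Zariski and the Euclidean topology. It is irreducible, so every proper algebraic subset has smaller dimension. Its dimension $d(G)$ is the maximum rank of the differential
$$N\mapsto QN^T+NQ^T,\qquad N\in L_G,$$
and the maximum is attained at generic $Q$. We call
$$\kappa(G)=p+|E(G)|-d(G)\ \ge 0$$
the *defect* of $G$. The parameters are generically locally identifiable exactly when $\kappa(G)=0$.

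**Theorem 2.2 (Spirtes [10]).** Nodes $i$ and $j$ are d-separated given $S$ in $G$ if and only if $X_i$ and $X_j$ are conditionally independent given $X_S$ for every $K\in\mathcal P(G)$.

A Gaussian conditional independence is the vanishing of a minor of $K$. Hence the d-separation rules of a compatible graph hold in the distribution, and algebraically equivalent graphs are Markov equivalent. Moreover $K_{ij}$ vanishes identically exactly when no family contains both $i$ and $j$. So Markov equivalent graphs agree on which pairs of nodes lie in a common family.

Graphs without 2-cycles are easy to handle. Part (a) of the next lemma is due to Améndola et al. [1].

**Lemma 2.3.** Let $G$ have no 2-cycles.

- (a) The differential of $\phi$ is injective at $Q=I$, so $\kappa(G)=0$.
- (b) Suppose also that any two nodes in a common family are really adjacent. Let $W$ be the space of real symmetric matrices that vanish on all pairs of distinct nodes that are not really adjacent. Then $\mathcal P(G)$ contains a neighborhood of $I$ in $W$.

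*Proof.* If $N\in L_G$ and $N+N^T=0$, then a nonzero entry of $N$ would give a 2-cycle. This proves (a). In (b), $\phi$ maps the real points of $L_G$ into $W$, and both spaces have dimension $p+|E|$. The inverse function theorem applies. ∎

### 2.2 Sparsity assumptions

A DAG model satisfies the identifiable SMR assumption if the true graph has fewer edges than every non-equivalent DAG whose d-separation rules hold. For DAGs, the CFC implies this assumption, which in turn implies P-minimality [9]. For DCGs, with virtual edges included in the count, the first implication fails [8].

If $\kappa(G^*)=0$, a dimension count shows that generically no non-equivalent graph with at most $|E(G^*)|$ edges can generate the distribution. Asiaee et al. [2] give this argument for acyclic graphs with correlated errors. When 2-cycles are allowed, the defect can be positive and the count no longer applies. Ghassami et al. [5] close this gap by an assumption relating edge counts to constraints. Khorasani et al. [7, Assumption 8] assume *structural minimality*: every graph with a strictly larger variety is more complex than the simplest graph that generates the same distributions as the true one. They also report an example, in their larger class of models with latent variables allowed, in which this assumption fails.

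### 2.3 Removing edges from unidentified models

Van Ommen and Mooij [13, Theorem 2 and Corollary 3] state that a mixed graph with positive defect has an algebraically equivalent subgraph with defect zero. Their argument selects redundant columns of a Jacobian, deletes the corresponding directed edges, and concludes that the new graph has defect zero. However, deleting an edge also sets its weight to zero in the remaining columns, and this can lower their rank.

**Example 2.4.** Let $G$ be $1\rightleftarrows2\rightleftarrows3$. Deleting $2\to1$ leaves the families $\{1\},\{1,2,3\},\{2,3\}$. The last two columns can give any generic lower right $2\times 2$ block of $K$ together with $K_{12}$ and $K_{13}$, and the first column adjusts $K_{11}$. So $d(G)=6$ and $\kappa(G)=1$.

The weight $B_{12}$ is not locally identifiable. If it were, then by symmetry so would be $B_{32}$. Then $K_{13}=B_{12}B_{32}/\Omega_{22}$ would determine $q_2$, and $K-q_2q_2^T$ would determine $q_1$ and $q_3$, contradicting $\kappa(G)=1$.

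Thus the Jacobian column of $1\to2$ is redundant. Yet deleting $1\to2$ forces $K_{13}=0$. The new graph is not equivalent to $G$, and it still has positive defect.

The edge must therefore be chosen with care, and a rank count does not show that a suitable edge exists. For instance, the map $(s,t)\mapsto st$ has a redundant parameter, but neither parameter can be set to zero without shrinking the image. We know of no earlier complete proof of the statement in [13]. The next section proves it for all directed graphs, with the stronger conclusion that only edges of 2-cycles need to be deleted. We do not treat correlated errors.

## 3 Sparsity and dimension for DCG models

Call an edge $x$ *removable* if $\mathcal V(G-x)=\mathcal V(G)$, and call $G$ *reduced* if it has no removable edge. In this section we show that reduced graphs have defect zero.

The proof follows a direction in which the parameters are not identified. A non-removable edge forces this direction to have a certain algebraic property, which we call protection. Protection allows us to carry the direction over to the graph with that edge deleted, and at most one other edge loses protection in the process. By deleting edges in a suitable order we reach a graph without 2-cycles, where no such direction exists.

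### 3.1 Null fields and protected positions

A *null field* of $G$ is a polynomial map $N:L_G\to L_G$, not identically zero, such that
$$QN^T+NQ^T=0\qquad\text{for all }Q\in L_G. \tag{1}$$
By linear algebra over the field of rational functions in $Q$, a null field exists if and only if $\kappa(G)>0$.

A *position* in column $j$ is a pair $y=(i,j)$ with $i\in F_j$. The off-diagonal positions are the edges. Let $n_j$ be column $j$ of $N$, and define the rational function
$$\rho_y=N_y/Q_y .$$
If $\rho_y\ne0$, define
$$\sigma_y(q_j)=q_j+\frac{Q_y}{N_y}\,n_j . \tag{2}$$
We regard $\sigma_y$ as a rational map of $q_j\in\mathbb C^{F_j}$, with the other columns as parameters. Its coordinate at a position $z$ of column $j$ is
$$Q_z\,(1+\rho_z/\rho_y). \tag{3}$$
Let $J_y$ be its Jacobian determinant with respect to $q_j$. All equalities involving $\rho$ and $J$ below are equalities of rational functions.

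**Definition 3.1 (Protected position).** A position $y$ is *protected* for $N$ if at least one of the following holds:

- (P1) $\rho_y=0$;
- (P2) $\rho_y=\rho_z$ for another position $z$ in the same column;
- (P3) $\rho_y\neq0$ and $J_y=0$.

Dividing all entries of $N$ by a common factor does not change which positions are protected.

The first lemma links protection to removability. It uses two classical ideas: Terracini's description of the tangent space to a sum of varieties [11], and the midpoint identity for quadratic maps, familiar from the quadratic case of the Jacobian conjecture [3].

**Lemma 3.2.** An edge that is not removable is protected for every null field.

*Proof.* Let $y$ be an unprotected edge in column $j$, so that $\rho_y\neq0$ and $J_y\ne0$. Choose $Q^0\in L_G$ at which $N_y$ and $J_y$ are nonzero and $\phi$ has rank $d(G)$. Fix all columns other than $j$ at their values in $Q^0$, and put
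$$T=\sum_{k\ne j}\{q_kv^T+vq_k^T: v\in\mathbb C^{F_k}\}.$$
Define $\psi(q)=qq^T \bmod T$ for $q\in\mathbb C^{F_j}$. Let $Y\subset\mathbb C^{F_j}$ be the hyperplane on which the coordinate $y$ vanishes.

When column $j$ equals $q$, the rank of $\phi$ on $L_G$ is $\dim T$ plus the rank of $\psi$ at $q$. For $q\in Y$, the rank of $\phi$ on $L_{G-y}$ is $\dim T$ plus the rank of $\psi|_Y$ at $q$.

By (1), $qn_j^T+n_jq^T\in T$ for every $q$. Hence
$$\psi(q+tn_j)=\psi(q-tn_j)\qquad\text{for every scalar }t.$$
For $t=Q_y/N_y$ the point $q-tn_j$ lies in $Y$. Thus $\psi(\sigma_y(q))\in\psi(Y)$ for all $q$ near $q_j^0$.

Since $J_y\neq0$ at $Q^0$, these points $\sigma_y(q)$ fill an open set. Therefore $\psi(Y)$ and $\psi(\mathbb C^{F_j})$ have the same Zariski closure, and $\psi|_Y$ and $\psi$ have the same maximum rank. It follows that $d(G-y)\ge d(G)$. As $\mathcal V(G-y)\subseteq\mathcal V(G)$, the edge $y$ is removable. ∎

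**Lemma 3.3.** If $x$ is protected for $N$, then $Q_x$ divides $N_x$.

*Proof.* This is clear under (P1). Under (P2) it follows from $N_xQ_z=N_zQ_x$. Now let $x=(i,j)$ and suppose that $Q_x$ does not divide $N_x$. There is then a point with $Q_x=0$ and $N_x\ne0$. By (2), the derivative of $\sigma_x$ at that point is $I+n_je_i^T/N_x$, whose determinant is $2$. So (P3) fails. ∎

The next lemma is the key step.

**Lemma 3.4.** Let $x$ be an edge that is protected for a null field $N$ of $G$. Then $G-x$ has a null field $\bar N$ such that at most one position of $G-x$ is protected for $N$ but not for $\bar N$.

*Proof.* Divide $N$ by the largest power of $Q_x$ that divides all its entries. Let a bar denote restriction to $Q_x=0$. Then $\bar N\ne0$, and $\bar N_x=0$ by Lemma 3.3. So $\bar N$ is a null field of $G-x$.

Every $\rho_z$ can be restricted to $Q_x=0$. This includes $\rho_x$, which is a polynomial by Lemma 3.3. For $z\neq x$ we have $\bar\rho_z=\bar N_z/Q_z$. Write $J'_y$ for the Jacobian determinant associated with $\bar N$.

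Let $x$ lie in column $j$, and let $y\ne x$ be a position that loses protection. Then $\bar\rho_y\ne0$, since otherwise (P1) would hold for $\bar N$. So $y$ satisfies (P2) or (P3) for $N$, and by (3) both $\sigma_y$ and $J_y$ can be restricted to $Q_x=0$. We claim that
$$y\text{ lies in column }j\quad\text{and}\quad\bar\rho_y=\pm\bar\rho_x. \tag{4}$$

Suppose $y$ satisfies (P2), with $\rho_y=\rho_z$. This equality survives restriction, so protection is lost only if $z=x$. This gives (4) with the plus sign.

Suppose $y$ satisfies (P3). If $y$ were outside column $j$, then $Q_x$ would be only a parameter of $\sigma_y$, and we would have $J'_y=\bar J_y=0$. So $y$ lies in column $j$. By (3), on $Q_x=0$ the row $x$ of the Jacobian matrix of $\sigma_y$ vanishes, except for its diagonal entry $1+\bar\rho_x/\bar\rho_y$. Hence
$$0=\bar J_y=(1+\bar\rho_x/\bar\rho_y)\,J'_y .$$
As $J'_y\ne0$, we obtain (4) with the minus sign.

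Finally, suppose that two distinct positions $y$ and $z$ lose protection. By (4) they lie in the same column and $\bar\rho_y=\pm\bar\rho_z$. If the sign is plus, $y$ satisfies (P2) for $\bar N$. If it is minus, then by (3) the $z$ coordinate of the map $\sigma_y$ associated with $\bar N$ is identically zero, so $y$ satisfies (P3) for $\bar N$. Both cases are contradictions. ∎

### 3.2 Comparison of edge counts and dimension

We can now prove the main result of this section.

**Theorem 3.5.** For every directed graph $G$:

- (a) If $\kappa(G)>0$, then at least two edges that lie on 2-cycles are removable.
- (b) $G$ is reduced if and only if $\kappa(G)=0$.
- (c) Deleting removable edges one at a time, in any order, ends in an algebraically equivalent subgraph with exactly $d(G)-p$ edges. The deletions can be chosen so that all real adjacencies are kept.
- (d) If $\mathcal V(G)\subseteq\mathcal V(H)$, then $|E(H)|\ge d(G)-p$. Equality holds if and only if $H$ is reduced and algebraically equivalent to $G$.

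*Proof.* (a) We show that every null field of every graph has at least two unprotected edges on 2-cycles. Lemma 3.2 then gives the claim.

Suppose not, and take a counterexample $(G,N)$ with as few edges as possible. By Lemma 2.3 (a), $G$ has a 2-cycle. If some edge $y$ on a 2-cycle is unprotected, it is the only such edge, and we let $x$ be its reverse. Otherwise we let $x$ be any edge on a 2-cycle. In both cases $x$ is protected, so Lemma 3.4 gives a null field $\bar N$ of $G-x$.

The reverse of $x$ lies on no 2-cycle of $G-x$. Hence every edge on a 2-cycle of $G-x$ is protected for $N$, and at most one of them is unprotected for $\bar N$. So $(G-x,\bar N)$ is a smaller counterexample, which is a contradiction.

(b) A reduced graph has defect zero by (a). Conversely, if $\kappa(G)=0$, then $d(G-x)\le p+|E(G)|-1<d(G)$ for every edge $x$.

(c) The final graph is reduced and has dimension $d(G)$, so (b) gives its number of edges. By (a) and (b), each deletion can be made in a 2-cycle of the current graph.

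(d) We have $d(G)\le d(H)\le p+|E(H)|$. The first inequality is an equality exactly when $\mathcal V(G)=\mathcal V(H)$. The second is an equality exactly when $H$ is reduced, by (b). ∎

Theorem 3.5 says that the dimension of a DCG model is $p$ plus the smallest number of edges in its algebraic equivalence class. It also says that a graph from which no single edge can be removed is a sparsest graph in the whole class. The number two in (a) cannot be increased: in Example 2.4, only $2\to1$ and $2\to3$ are removable.

## 4 New principle: Sparsest algebraic representation (SAR)

Theorem 3.5 suggests two changes to the SMR assumption of [8]. We count directed edges in place of real and virtual adjacencies, and we ask a candidate graph to have all of its polynomial constraints satisfied. Throughout, $G^*$ is the true graph and $K^*\in\mathcal P(G^*)$ is the true precision matrix.

**Definition 4.1 (SAR).** The model $(G^*,K^*)$ satisfies the *SAR assumption* if, among the graphs compatible with $K^*$, every graph with the fewest edges is algebraically equivalent to $G^*$.

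The true graph is not required to be reduced.

### 4.1 Comparison of SAR to faithfulness and minimality assumptions

**Definition 4.2.** The model $(G^*,K^*)$ is *algebraically faithful* if every compatible graph $H$ has $\mathcal V(G^*)\subseteq\mathcal V(H)$. It is *algebraically minimal* if no compatible graph $H$ has $\mathcal V(H)\subsetneq\mathcal V(G^*)$.

These are the analogues of the CFC and P-minimality for polynomial constraints. Variants of the first appear in [5, 7].

Algebraic faithfulness is generic. Indeed, for each of the finitely many $H$ with $\mathcal V(G^*)\not\subseteq\mathcal V(H)$, some polynomial vanishes on $\mathcal V(H)$ but not on $\phi(L_{G^*})$. Algebraic faithfulness also implies the CFC, because each conditional independence between two nodes is the only restriction imposed by some complete DAG with one edge deleted. We do not claim that the CFC alone implies the SAR assumption.

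**Theorem 4.3.** For linear Gaussian DCG models:

- (a) Algebraic faithfulness implies the SAR assumption. Hence the SAR assumption holds for generic parameters of every directed graph.
- (b) The SAR assumption implies algebraic minimality.
- (c) Under the SAR assumption, $K^*$ determines the algebraic equivalence class and the MEC of $G^*$.
- (d) The directed 5-cycle satisfies the SAR assumption whenever its edge weights are nonzero, although some such weights violate the CFC.

*Proof.* (a) By Theorem 3.5 (c), some compatible graph has $d(G^*)-p$ edges. Every compatible $H$ has $\mathcal V(G^*)\subseteq\mathcal V(H)$. If $H$ has at most $d(G^*)-p$ edges, it is algebraically equivalent to $G^*$ by Theorem 3.5 (d).

(b) Suppose $H$ is compatible and $\mathcal V(H)\subsetneq\mathcal V(G^*)$. By Theorem 3.5 (c), $H$ has a compatible subgraph with $d(H)-p<d(G^*)-p$ edges. No graph algebraically equivalent to $G^*$ has so few edges, so the SAR assumption fails.

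(c) The sparsest compatible graphs depend only on $K^*$, and algebraic equivalence implies Markov equivalence.

(d) See Appendix A.1. ∎

Parts (a) and (d) show that the SAR assumption is strictly weaker than algebraic faithfulness. Together with (b) and (c), they restore for all directed graphs the relationships that [9] established for DAGs.

### 4.2 Comparison between SAR and penalized likelihood

Given $n$ independent observations, let $S_n=n^{-1}\sum_i X^{(i)}X^{(i)T}$ and
$$\ell_n(K)=\operatorname{tr}(S_nK)-\log\det K,\qquad \ell_n(H)=\inf_{K\in\mathcal P(H)}\ell_n(K).$$
Penalized likelihood minimizes $\ell_n(H)+\mathrm{pen}_n(H)$ over all directed graphs $H$.

We call $\mathrm{pen}_n$ a *degree penalty* if it tends to zero as $n\to\infty$ and depends on $H$ only through $(|\mathrm{pa}(1)|,\dots,|\mathrm{pa}(p)|)$. This covers every $\ell_0$ penalty $\lambda_n|E(H)|$ with $\lambda_n\to0$, including BIC, where $\lambda_n=(\log n)/n$. It also covers every vanishing penalty that is a sum over families and treats the nodes symmetrically.

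Put $\overline{\mathcal P}(H)=\{QQ^T:Q\in L_H\text{ real}\}$. This set lies between $\mathcal P(H)$ and $\mathcal V(H)$. It is closed, because $\|Q\|_F^2=\operatorname{tr}(QQ^T)$. We record two standard facts.

**Lemma 4.4.**

- (a) For every neighborhood of $K^*$ there is $c>0$ such that, with probability tending to one, $\ell_n(K)\ge\ell_n(K^*)+c$ for all positive definite $K$ outside it. In particular, if $K^*\notin\overline{\mathcal P}(H)$, such a bound holds for $\ell_n(H)$.
- (b) $\ell_n(K^*)-\min_K\ell_n(K)=O_P(1/n)$.

*Proof.* The functions $\ell_n$ are convex. They converge uniformly on compact sets to a strictly convex function minimized at $K^*$. So (a) holds on a small sphere around $K^*$, and by convexity also outside it. For (b), expand around the minimizer $S_n^{-1}=K^*+O_P(n^{-1/2})$. ∎

**Theorem 4.5.**

- (a) There is a directed graph $G^*$ on 8 nodes, each with two parents, with the following property. For every $\eta>0$ there is a nonempty open set of algebraically faithful parameters, with all $|B_{ij}|<\eta$, at which every degree penalty fails: with probability tending to one, no minimizer of the penalized likelihood is Markov equivalent to $G^*$.
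- (b) For every $r\ge4$ there is a directed graph $G^*$ on $p=r^2$ nodes, and a nonempty open set of algebraically faithful parameters, at which every Markov equivalent graph that can generate the distribution has $p(p-2r+1)$ edges. A complete DAG generates it with only $p(p-1)/2$ edges.
- (c) Let $\mathrm{pen}_n(H)=\lambda_n|E(H)|$ with $\lambda_n\to0$ and $n\lambda_n\to\infty$. If $G^*$ is reduced, then for generic parameters all minimizers are algebraically equivalent to $G^*$ with probability tending to one. For arbitrary $G^*$, the same holds on a nonempty open set of parameters.

*Proof.* For (a), the following table gives the parents of each node in $G^*$ and in a competitor $H^\circ$.

| node | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $G^*$ | 4, 8 | 1, 8 | 2, 8 | 3, 8 | 1, 8 | 5, 8 | 6, 8 | 1, 7 |
| $H^\circ$ | 4, 8 | 1, 8 | 2, 8 | 3, 8 | 1, 8 | 5, 7 | 1, 5 | 6, 7 |

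Appendix A.2 shows that on a suitable open set, $H^\circ$ obtains a strictly better score than every graph in the MEC of $G^*$, with probability tending to one. Part (b) is proved in Appendix A.3.

For (c), let $G_0$ be a reduced subgraph algebraically equivalent to $G^*$. Suppose that the model is algebraically faithful and that $K^*\in\mathcal P(G_0)$. With probability tending to one, $G_0$ beats every incompatible graph by Lemma 4.4 (a), and every graph with more edges by Lemma 4.4 (b). The remaining graphs are algebraically equivalent to $G^*$ by Theorem 3.5 (d). If $G^*$ is reduced, then $G_0=G^*$ and we are done.

In general, choose a parameter $Q^0$ of $G_0$ at which $\phi|_{L_{G_0}}$ has rank $d(G^*)$. This is the maximum rank of $\phi$ on $L_{G^*}$. By the constant rank theorem, $\phi$ maps a real neighborhood of $Q^0$ in $L_{G^*}$ onto a manifold of dimension $d(G^*)$. The restriction of $\phi$ to the real points of $L_{G_0}$ is a local diffeomorphism into this manifold. Hence $\phi(Q)\in\mathcal P(G_0)$ for all parameters $Q$ of $G^*$ near $Q^0$. Removing a proper algebraic subset ensures algebraic faithfulness. ∎

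The SAR assumption holds throughout the open sets in (a) and (b). Penalized likelihood fails because the sparsest compatible graphs satisfy the right equations but cannot produce $K^*$ with real weights. Parts (a) and (c) show that, for a single graph, BIC can be consistent on one open set of parameters and inconsistent on another. Hence no genericity argument can remove the structural assumptions in [5, 7], even when all variables are observed and the feedback is weak. We make no claim about the volume of these open sets.

The ratio of the two edge counts in (b) tends to 2, which is the largest possible value. To see this, delete one edge from each 2-cycle of $G^*$ and apply Lemma 2.3 (a). Under algebraic faithfulness this gives
$$|E(G^*)|\le2(d(G^*)-p)\le2|E(H)|$$
for every compatible $H$.

## 5 Algorithm and consistency

Section 4 shows that a search based on edge counts should test the equations of a graph and ignore its inequalities. This can be done by allowing complex weights in the fit.

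> **Algorithm 1: Sparsest algebraic representation**
>
> **Input:** $n\ge p$ independent samples and a threshold $\tau_n$.
>
> **Step 1:** For each directed graph $H$, compute $\Delta_n(H)=\inf_{Q\in L_H}\|S_n^{-1}-QQ^T\|_F$, where $Q$ is complex and the transpose is not conjugated.
>
> **Step 2:** Keep the graphs with $\Delta_n(H)\le\tau_n$.
>
> **Output:** The kept graphs with the fewest edges.

Alternatively, one may keep the likelihood and charge each graph only for the edges that remain after its removable edges have been deleted one at a time. By Theorem 3.5 (c) this number is $d(H)-p$. The result is the classical penalty by dimension [6], which is not a degree penalty.

**Theorem 5.1.** Let $p$ be fixed.

- (a) Let $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. The probability that Algorithm 1 returns only graphs algebraically equivalent to $G^*$ tends to one if and only if the SAR assumption holds.
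- (b) Let $\mathrm{pen}_n(H)=\lambda_n(d(H)-p)$ with $\lambda_n\to0$ and $n\lambda_n\to\infty$. Under the SAR assumption, all minimizers of the penalized likelihood are algebraically equivalent to $G^*$ with probability tending to one.

In particular, both procedures recover the MEC for generic parameters of every directed graph.

*Proof.* (a) The number $\Delta_n(H)$ is the distance from $S_n^{-1}$ to the closed set $\mathcal V(H)$. It is $O_P(n^{-1/2})$ if $H$ is compatible, and it has a positive limit otherwise. So with probability tending to one, Step 2 keeps exactly the compatible graphs.

(b) By Lemma 4.4, with probability tending to one $G^*$ beats every incompatible graph and every graph of larger dimension. Any other graph $H$ has an algebraically equivalent subgraph that is compatible and has at most $d(G^*)-p$ edges, by Theorem 3.5 (c). Under the SAR assumption no compatible graph has fewer than $d(G^*)-p$ edges. So this subgraph is a sparsest compatible graph, and $H$ is algebraically equivalent to $G^*$. ∎

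## References

[1] C. Améndola, P. Dettling, M. Drton, F. Onori and J. Wu. Structure learning for cyclic linear causal models. In *UAI*, 2020. arXiv:2006.05978.

[2] A. Asiaee, S. Pal, J. O'Quinn and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

[3] H. Bass, E. Connell and D. Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. *Bulletin of the AMS*, 7:287–330, 1982.

[4] M. Drton. Algebraic problems in structural equation modeling. In *The 50th Anniversary of Gröbner Bases*, 2018. arXiv:1612.05994.

[5] A. Ghassami, A. Yang, N. Kiyavash and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *ICML*, 2020. arXiv:1910.12993.

[6] D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16:342–355, 1988.

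[7] S. Khorasani, A. Najar, S. Salehkaleybar and N. Kiyavash. Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618, 2026.

[8] G. Park and G. Raskutti. Identifiability assumptions and algorithm for directed graphical models with feedback. arXiv:1602.04418, 2016.

[9] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183, 2018.

[10] P. Spirtes. Directed cyclic graphical representations of feedback models. In *UAI*, 1995. arXiv:1302.4982.

[11] A. Terracini. Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rendiconti del Circolo Matematico di Palermo*, 31:392–396, 1911.

[12] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41:536–567, 2013.

[13] T. van Ommen and J. M. Mooij. Algebraic equivalence of linear structural equation models. In *UAI*, 2017. arXiv:1807.03527.

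## Appendix

### A.1 Proof of Theorem 4.3 (d)

Let $G^*$ be $1\to2\to3\to4\to5\to1$ with nonzero weights, and write $K=K^*$. For $i\ne j$, the entry $K_{ij}$ is nonzero exactly when $i$ and $j$ are neighbors on the pentagon. Let $H$ be compatible with at most five edges. Each pair of neighbors lies in a family of $H$, so $H$ is connected. We show that $H$ is algebraically equivalent to $G^*$.

*Every node has a child.* Suppose that $s$ has none. Its parents then include both of its neighbors. Deleting $s$ leaves a graph on four nodes with at most three edges, whose d-separation rules hold in the marginal distribution. The marginal precision matrix is a Schur complement of $K$, and its nonzero off-diagonal entries form a 4-cycle.

The smaller graph again has a childless node, which must have at least two parents. Deleting it leaves three nodes and at most one edge, so some node is isolated. But the precision matrix of these three variables retains two nonzero entries of the 4-cycle, and together they involve all three nodes. This is a contradiction.

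Hence every node has exactly one child. Being connected, $H$ has exactly one directed cycle.

*Every node has a parent.* Suppose that $v$ has none. Let $c$ be its child and let $a,b$ be its neighbors, so that $a,b\in F_c$.

For invertible $Q\in L_H$, put $M=QQ^T$. Let $Q'$ and $M'$ be obtained by deleting row and column $v$, and let $m$ be column $v$ of $M$ without its diagonal entry. Then $M'=Q'Q'^T$ and $m=Q_{vc}Q'e_c$, so $m^TM'^{-1}m=Q_{vc}^2$. If $F_c$ is the only family containing $a$ and $b$, then $M_{ab}=Q_{ac}Q_{bc}$, and
$$M_{ab}\;m^TM'^{-1}m=M_{av}M_{bv}.$$
After multiplication by $\det M'$, this is a polynomial equation on $\mathcal V(H)$. It fails at $K$, since $K_{ab}=0$ and $K_{av}K_{bv}\neq0$.

So $a$ and $b$ share a second family. Each node lies only in its own family and in that of its child. This forces $c\in\{a,b\}$ and $a\rightleftarrows b$, which is then the unique cycle of $H$. Since $a$ and $b$ have only one common neighbor, $v$ is the only parentless node. Every node off the cycle is reached from a parentless node, and $v$ reaches only $v$, $a$ and $b$. So $H$ has three nodes, a contradiction.

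Thus $H$ has five families of size two, and they must be the five pairs of neighbors. These are the families of $G^*$. Permuting the columns of $Q$ does not change $QQ^T$, so $\mathcal V(H)=\mathcal V(G^*)$.

*Failure of the CFC.* Let $K$ have unit diagonal, with
$$K_{23}=K_{34}=K_{45}=K_{15}=\delta,\qquad K_{12}=\delta^2/(1-\delta^2),$$
and zeros on the other pairs. For small $\delta>0$, Lemma 2.3 (b) gives $K\in\mathcal P(G^*)$, necessarily with nonzero weights. The matrix $K$ maps $(1-\delta^2,-\delta^2,0,\delta^2,-\delta)^T$ to a multiple of $e_1$. Hence $(K^{-1})_{13}=0$, although $1$ and $3$ are d-connected given the empty set. ∎

### A.2 Proof of Theorem 4.5 (a)

Both remaining examples use the following observation.

**Lemma A.1.** Let $\Gamma$ be a triangle-free undirected graph on $U\subset V$ with exactly $p$ edges, and let $Z=V\setminus U$. Suppose that the families of $G^*$ are the sets $e\cup Z$, one for each edge $e$ of $\Gamma$. If $H$ is Markov equivalent to $G^*$, then its families can be labeled by the edges of $\Gamma$ so that family $e$ meets $U$ exactly in $e$. Consequently, if $K=QQ^T$ with $Q\in L_H$, then
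$$K_{uv}=Q_{ue}Q_{ve}\qquad\text{for each edge }e=\{u,v\}\text{ of }\Gamma. \tag{5}$$

*Proof.* By the remark after Theorem 2.2, two nodes of $U$ share a family of $H$ exactly when they are adjacent in $\Gamma$. As $\Gamma$ has no triangles, each family contains at most two nodes of $U$. The $p$ families must cover the $p$ edges, so they cover one each. ∎

The graph $G^*$ in the table has this form. Here $U=\{1,\dots,7\}$ and $Z=\{8\}$, and $\Gamma$ consists of the 4-cycles $(1,2,3,4)$ and $(1,5,6,7)$.

*Step 1: a base point.* Define $Q^0\in L_{G^*}$ as follows. In rows $1,\dots,7$, put $1$ on the diagonal and $\delta$ at every other position, except that $Q^0_{12}=Q^0_{15}=-\delta$. Let row 8 be the vector with last entry $1$ that is orthogonal to the first seven rows. This vector exists for small $\delta>0$, and $Q^0\to I$ as $\delta\to0$.

The matrix $K^0=Q^0Q^{0T}$ has $K^0_{u8}=0$ for all $u\in U$. The product of its entries around each 4-cycle of $\Gamma$ is negative.

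*Step 2: no edge can be saved within the MEC.* Let $H$ be Markov equivalent to $G^*$, and suppose $K^0=QQ^T$ with $Q\in L_H$ real. Label the columns as in Lemma A.1, and let $w\neq0$ be row 8 of $Q$. We claim that $w$ has no zero entry.

The equations $K^0_{u8}=0$ read
$$\sum_{e\ni u}Q_{ue}w_e=0\qquad(u\in U), \tag{6}$$
and every $Q_{ue}$ appearing here is nonzero by (5). So the support of $w$ is a subgraph of $\Gamma$ with no node of degree one. It is therefore all of $\Gamma$ or a single 4-cycle.

Suppose it is a single 4-cycle. At each of its four nodes, the two nonzero terms in (6) have a negative product. So the product of all eight terms is positive. By (5), the same product equals $\prod_{e=\{u,v\}}K^0_{uv}w_e^2$ over the cycle, which is negative. This proves the claim.

Hence every family of $H$ contains node 8, and every node of $H$ has exactly two parents.

*Step 3: the open set.* Let $W$ be the 24-dimensional space of real symmetric matrices supported on the diagonal, the edges of $\Gamma$, the pairs $\{u,8\}$ with $u\in U$, and the pair $\{5,7\}$. The graph $H^\circ$ has no 2-cycles. Its real adjacencies are exactly these 16 pairs, and each of its families is a triangle of such pairs. By Lemma 2.3 (b), for small $\delta$ the matrix $K^0$ lies in the interior of $\mathcal P(H^\circ)$ relative to $W$.

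Fix such a $\delta$, small enough that all edge weights of $Q^0$ are less than $\eta$ in absolute value. There are finitely many sets $\overline{\mathcal P}(H)$, and they are closed. So for all parameters of $G^*$ near $Q^0$, the weights remain less than $\eta$ in absolute value, and:

1. $K^*$ lies in the interior of $\mathcal P(H^\circ)$ relative to $W$;
2. if $H$ is Markov equivalent to $G^*$ and $K^*\in\overline{\mathcal P}(H)$, then every node of $H$ has two parents.

We remove a proper algebraic subset of these parameters to ensure algebraic faithfulness. A nonempty open set remains.

*Step 4: the scores.* For $n\ge8$, the function $\ell_n$ almost surely has a unique minimizer $\hat K$ among the positive definite matrices in $W$. By Lemma 4.4 (a), $\hat K\to K^*$ in probability. By property 1, $\ell_n(H^\circ)=\ell_n(\hat K)\le\ell_n(K^*)$ with probability tending to one.

Let $W_0=\{K\in W:K_{57}=0\}$. The likelihood equations say that $\hat K^{-1}$ and $S_n$ agree in the 24 coordinates of $W$. If $\hat K\in W_0$, these coordinates of $S_n$ lie in a smooth image of a 23-dimensional manifold. This event has probability zero, because $S_n$ has a density. Hence, almost surely, the minimum of $\ell_n$ over the positive definite matrices in $W_0$ is strictly larger than $\ell_n(\hat K)$.

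Now let $H$ be Markov equivalent to $G^*$. If $K^*\notin\overline{\mathcal P}(H)$, then $H^\circ$ beats $H$ with probability tending to one, by Lemma 4.4 (a) and because the penalty tends to zero. Otherwise $H$ and $H^\circ$ have the same in-degrees by property 2, so they receive the same penalty. By Lemma A.1, $\mathcal P(H)\subseteq W_0$. Therefore $\ell_n(H)>\ell_n(H^\circ)$ with probability tending to one. There are finitely many graphs $H$, so the proof is complete. ∎

### A.3 Proof of Theorem 4.5 (b)

Let $\Gamma$ be the complete bipartite graph with $r$ nodes on each side. Let $U$ be its node set, and let $Z$ consist of $r^2-2r$ further nodes. Following a Hamiltonian cycle of $\Gamma$, assign to each node of $U$ a distinct edge containing it. Assign the remaining edges bijectively to $Z$. Define $G^*$ by giving the node assigned to $e$ the family $e\cup Z$. Every node then has $p-2r+1$ parents.

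For $z\in Z$, let $c_z$ be the vector with entry $1$ at $z$, entry $-1$ at each node of $U$, and zeros elsewhere. Consider the open conditions
$$K_{uv}>\tfrac14\quad\text{for all edges }\{u,v\}\text{ of }\Gamma,\qquad c_z^TKc_z<1\quad\text{for all }z\in Z. \tag{7}$$
Let $Q^0\in L_{G^*}$ have entry $1$ at every position in the rows $U$, and entry $2$ at every position in the rows $Z$. Then $c_z^TQ^0=0$, and $Q^0Q^{0T}$ satisfies (7). The matrix $Q^0$ has positive diagonal, and generic real matrices in $L_{G^*}$ are invertible. So (7) holds on a nonempty open set of algebraically faithful parameters near $Q^0$.

Let $K^*$ satisfy (7). Suppose that $K^*=QQ^T$, where $Q\in L_H$ is real and $H$ is Markov equivalent to $G^*$. For each column $e=\{u,v\}$, equation (5) gives
$$|Q_{ue}+Q_{ve}|\ge2\sqrt{K^*_{uv}}>1.$$
On the other hand, for each $z\in Z$,
$$|Q_{ze}-Q_{ue}-Q_{ve}|\le\|c_z^TQ\|_2=\sqrt{c_z^TK^*c_z}<1.$$
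Hence $Q_{ze}\neq0$ for all $z$ and $e$. So $H$ has the same families as $G^*$, and it has $p(p-2r+1)$ edges. A complete DAG generates every positive definite matrix with $p(p-1)/2$ edges, which is fewer for $r\ge4$. ∎
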